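# Strong Detectability and Observers for Analytic Time Varying Systems without a Relative Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unknown input observers are characterized for linear time varying systems whose relative degree may change. The coefficients are bounded and analytic on a strip, and the input matrix is uniformly injective. The system is either square, or it is generated by an analytic flow and satisfies a condition on generic ranks that holds for all analytic quasi-periodic systems. An observer that uses finitely many output derivatives with bounded gains is shown to exist if and only if the zero dynamics are forward complete and uniformly exponentially stable and no limit system has an impulsive solution with zero output. The observer has the order of the plant and the stability constants of the zero dynamics. Its system matrix is unbounded only if the zero dynamics force this. For square systems, one matrix inequality replaces the condition on impulses, and the design is explicit.

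## 1. Introduction

An unknown input observer estimates the state of a plant although some of its inputs are not measured. For time invariant systems, Hautus [1] determined when this is possible. Strong detectability means that a zero output forces the state to decay, and it is the relevant property if output derivatives may be used. Strong\* detectability adds the condition $\operatorname{rank}CD=\operatorname{rank}D$, which makes the derivatives unnecessary.

Tranninger, Seeber, Rueda-Escobedo and Horn [2] extended strong\* detectability to time varying systems. They assume that $C(t)D(t)$ is uniformly injective, and they leave the connection with the zero dynamics open. Pointwise rank tests for strong observability are given in [3] and are used for constant rank systems in [4]. Zero dynamics are studied in [5] for a fixed relative degree, and in [6] for the stabilization of analytic systems under boundedness conditions. The behavioral theories [7, 8, 9] admit singular instants, but they do not address uniform bounds on observer gains.

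These bounds are the central difficulty when the relative degree changes. Eliminating the input then requires division by functions that vanish, and the resulting gains amplify measurement errors without bound. Sometimes this is unavoidable. The system $\dot x=w$, $y=x\sin t$ has trivial zero dynamics, yet the unbounded state $x=1/\sin t$ produces a constant output. In other cases the poles of the gains can be removed, as for the double integrator with $y=x_1+x_2\sin^2t$.

This paper separates the two situations for uniformly analytic systems with a uniformly injective input matrix. It covers all such square systems, and systems with additional outputs that are generated by an analytic flow and satisfy a generic rank condition. Bounded gains exist exactly when the zero dynamics are forward complete and uniformly exponentially stable and all limit systems are impulse free. No matrix built from $C$ needs to have constant rank. Unlike the observer in [2], the one obtained here uses output derivatives.

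The proof uses Silverman's structure algorithm [10], the impulsive-smooth distributions of [11], the module description of zeros [12], and the asymptotic theory of singular differential equations [13, 14]. Pseudoinverses of derivative arrays go back to Campbell's work on descriptor systems [15]. The main new step for nonsquare systems is a flatness theorem for the zero module. It turns the absence of impulses into an identity with uniformly bounded coefficients, even when singular instants approach each other.

Section 2 states the problem, and Section 3 treats the zero dynamics near a singular instant. Section 4 contains the main theorem and the observer design. Examples and open questions follow in Sections 5 and 6.

*Notation:* $\|\cdot\|$ is the Euclidean or induced norm, and $H^\dagger$ is the pseudoinverse of $H$. Formal power series and Laurent series are denoted by $\mathbb R[[t]]$ and $\mathbb R((t))$. Smooth means $C^\infty$. A discrete set has finitely many points in each bounded interval.

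## 2. Problem Statement

The plant is

$$\dot x=A(t)x+D(t)w,\qquad y=C(t)x,\qquad t\in\mathbb R, \tag{1}$$

with $x\in\mathbb R^n$, $y\in\mathbb R^p$ and the unknown input $w\in\mathbb R^q$. A *trajectory* is a smooth solution $(x,w)$ on an interval. No bound on $w$ or its derivatives is imposed. Differentiating the output defines matrices $J_k(t)$ by

$$Y_k=J_k(t)\,\xi_k,\qquad Y_k=(y,\dot y,\dots,y^{(k)}),\quad \xi_k=(x,w,\dots,w^{(k-1)}).$$

A *limit system* is a locally uniform limit of time shifts of $(A,D,C)$. The shifts themselves are included. The standing assumptions are as follows.

- **(A1)** $A$, $D$ and $C$ extend to bounded holomorphic functions on a strip around $\mathbb R$.
- **(A2)** $D^{\mathsf T}(t)D(t)\succeq\gamma_0I$ for some $\gamma_0>0$ and all $t$.
- **(A3)** One of the following holds.
  - **(a)** $p=q$.
  - **(b)** $A$, $D$ and $C$ are obtained by evaluating analytic functions on an open set $U\subset\mathbb R^d$ along a solution $\theta:\mathbb R\to U$ of an analytic equation $\dot\theta=f(\theta)$, which stays in a compact subset of $U$. Moreover, for each $k$, the number $\max_t\operatorname{rank}J_k(t)$ is the same for all limit systems.

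**Remark.** By Montel's theorem, the limit systems satisfy (A1) and (A2), and they form a compact set with respect to locally uniform convergence of all derivatives. Assumption (A3b) allows the ranks to drop at isolated instants. It holds for every periodic or quasi-periodic system given by analytic functions on a torus, because each orbit in the closure of $\theta(\mathbb R)$ is then dense in that closure.

## 3. Preliminaries – Zero Dynamics

**Definition 1** (zero dynamics). A *zero trajectory* is a trajectory with $y=0$. The zero dynamics are called

1. *uniformly exponentially stable* (UES) with constants $M\ge1$, $\mu>0$, if every zero trajectory satisfies $\|x(t)\|\le Me^{-\mu(t-s)}\|x(s)\|$ for $s\le t$;
2. *forward complete*, if every zero trajectory extends to a zero trajectory for all later times.

The system is *impulse free*, if for every $\tau$ the only germ at $\tau$ of an impulsive-smooth solution of (1) with $y=0$ is zero. Here impulsive-smooth means a finite combination of $\delta_\tau$ and its derivatives, plus a function that vanishes for $t<\tau$ and is smooth for $t\ge\tau$.

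Let $\mathcal R$ be a commutative ring with a derivation $\partial$ that contains the entries of $A,D,C$. Let $\mathcal X$ be the free $\mathcal R$-module whose basis consists of the components of the symbols $x,w,\dot w,\dots$. The product rule, $\partial x=Ax+Dw$ and $\partial w^{(j)}=w^{(j+1)}$ define an action of $\partial$ on $\mathcal X$. The entries of all $Y_k$ span a submodule $\mathcal Y$, and

$$\mathcal M=\mathcal X/\mathcal Y$$

is the *zero module*. It is finitely generated over $\mathcal R[\partial]$, but in general not over $\mathcal R$.

**Lemma 1** (structure). *Suppose that no zero trajectory has $x(t_0)=0\ne\dot x(t_0)$. Then there are a discrete set $\mathbb T$, an analytic orthogonal projector $\Pi(t)$ and a meromorphic matrix $F=F\Pi$ with poles in $\mathbb T$ such that:*

*(a) $(I-\Pi)x$ and $Ax+Dw-Fx$ are linear combinations of the entries of $Y_n$, with meromorphic coefficients whose poles lie in $\mathbb T$.*

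*(b) On intervals that avoid $\mathbb T$, the solutions of $\dot x=Fx$ starting in $\operatorname{im}\Pi$ stay there and are exactly the states of the zero trajectories.*

*(c) Over the meromorphic functions, $\mathcal M$ is finite dimensional. If $p=q$, every $J_k$ has full row rank over this field.*

The hypothesis holds if the zero dynamics are UES. It also holds if the system is impulse free, since such a trajectory could be replaced by zero for $t<t_0$.

*Proof.* Over the meromorphic functions, let $\Omega_0$ be the row space of $C$ and

$$\Omega_{j+1}=\Omega_j+\operatorname{span}\{\dot a+aA:\ a\in\Omega_j,\ aD=0\}. \tag{2}$$

For $a\in\Omega_j$, induction shows that $ax$ is a combination of the entries of $Y_j$. The chain is stationary from $\Omega=\Omega_{n-1}$ on. The orthogonal projector $\Pi$ onto $\ker\Omega$ is meromorphic and bounded, hence analytic.

Choose $H$ with rows in $\Omega$ such that the rows of $HD$ form a basis of $\Omega D$. Set

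$$K=-(HD)^\dagger(\dot H+HA),\qquad F=(A+DK)\Pi. \tag{3}$$

Then $\dot H+H(A+DK)=0$. Every $a\in\Omega$ has the form $a_0+cH$ with $a_0\in\Omega$ and $a_0D=0$, so $\dot a+a(A+DK)\in\Omega$. Away from a discrete set, $\ker\Omega$ is therefore invariant under every input $w=Kx+v$ with $HDv=0$.

If $HD$ had a kernel, (A2) would give a zero trajectory with $x(t_0)=0\ne\dot x(t_0)$. Thus $HD$ is invertible and $w=Kx+(HD)^{-1}\partial(Hx)$. This proves (a) and (b).

Differentiation shows that $w^{(j)}$ is a combination of $x$ and $Y_{n+j}$. Hence $x$ spans $\mathcal M$, and $\operatorname{rank}J_{n+j}\ge(j+1)q$. The increments $\operatorname{rank}J_k-\operatorname{rank}J_{k-1}$ are nonincreasing, because a relation for $y^{(k)}$ modulo $Y_{k-1}$ can be differentiated. All of them are therefore at least $q$, which proves (c). ∎

To study a singular instant, shift it to $t=0$. Near zero, let $Z(t)$ be analytic with orthonormal columns that span $\operatorname{im}\Pi(t)$. On each side of zero, the zero trajectories are given by $x=Z\zeta$, $w=D^\dagger(\dot x-Ax)$ and

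$$\dot\zeta=F_Z\zeta,\qquad F_Z=Z^{\mathsf T}(FZ-\dot Z). \tag{4}$$

By Lemma 1(a), formal solutions of (1) with zero output also have this form. The following classical result is found in [13, §19] and [14, Chs. 3 and 7].

**Lemma 2** (Hukuhara–Turrittin). *A linear system with coefficients in $\mathbb C((t))$ has a formal fundamental matrix with columns $e^{\varphi}t^\rho h$. Here $\rho\in\mathbb C$ and, for some integer $r\ge1$, $\varphi$ is a polynomial in $t^{-1/r}$ without constant term and $h$ has entries in $\mathbb C[[t^{1/r}]][\log t]$. If $\varphi$ contains only integer powers, $h$ can be taken in $\mathbb C[[t]][\log t]$. If the coefficients converge, then on every ray from zero these columns are asymptotic expansions of a basis of actual solutions.*

Two consequences are needed.

- **(T1)** A power series solution of (4) is the Taylor series of a smooth solution on $[0,\varepsilon)$, and of one on $(-\varepsilon,0]$. The expansions of the derivatives follow from (4).
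- **(T2)** An inhomogeneous linear system $\dot\zeta=F_1\zeta+b$ over $\mathbb R((t))$ has a solution in $\mathbb R((t))[\log t]$. To see this, append a constant state to make the system homogeneous. A column in which this state is nonzero has $\varphi=0$ and $\rho\in\mathbb Z$. Normalize it and take its real part.

**Lemma 3** (continuation). *Let the zero dynamics be UES, and suppose that every solution of (4) on $t<0$ has a limit at zero. Then every such solution extends smoothly across zero.*

*Proof.* Consider a column $e^\varphi t^\rho h$ on the rays $\arg t=j\pi$. For odd $j$, all solutions converge at zero. For even $j$, UES prevents a nonzero solution from tending to zero there. On each ray, $\operatorname{Re}\varphi$ either vanishes identically or tends to $\pm\infty$. Hence $(-1)^j\operatorname{Re}\varphi\ge0$ near zero.

If $\operatorname{Re}\varphi\to-\infty$ for $j=1$, the corresponding solution tends to zero with all its derivatives. It is continued by zero.

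Otherwise $\operatorname{Re}\varphi\equiv0$ for $j=1$, so the integer powers in $\varphi$ have imaginary coefficients. Summing $\varphi$ over $r$ consecutive values of $j$ of equal parity removes the fractional powers. The real parts thus have equal signs and sum to zero, so they vanish on all these rays. Vanishing for both $j=0$ and $j=1$ excludes fractional powers.

Normalize $\rho$ such that the coefficient of $t^0$ in $h$ is a nonzero polynomial in $\log t$, of degree $m$. On both sides, the solution has a norm of order $|t|^{\operatorname{Re}\rho}\,|\log|t||^m$. This forces $\operatorname{Re}\rho=0$ and $m=0$. Convergence on the left then gives $\varphi=0$ and $\rho=0$.

If $h$ contained $\log t$, differentiation with respect to the symbol $\log t$ would give a nonzero formal solution. It would be the expansion of a solution that tends to zero on the right, which is impossible. So $h$ is a power series, and the solutions with this expansion on the two sides join smoothly. ∎

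Impulsive solutions can be expressed by Laurent series. Let $\Delta$ map power series to zero and $t^{-j-1}$ to $(-1)^j\delta^{(j)}/j!$. This map commutes with differentiation and with multiplication by analytic functions. Let $\mathbf 1_+$ be the unit step, $(x_+,w_+)$ a zero trajectory on $[0,\varepsilon)$, and $(x_0,w_0)$ a pair of Laurent series. Then

$$\mathbf 1_+(x_+,w_+)+\Delta(x_0,w_0) \tag{5}$$

solves (1) with $y=0$ if and only if

$$x_+(0)/t+\dot x_0-Ax_0-Dw_0\quad\text{and}\quad Cx_0\quad\text{have no pole.} \tag{6}$$

Every impulsive-smooth solution at zero with $y=0$ has the form (5).

## 4. Main Results – Uniform Strong Detectability

The observer has the structure used in [2], with the output replaced by $Y_l$:

$$\dot z=N(t)z+R(t)Y_l,\qquad \hat x=z+S(t)Y_l. \tag{7}$$

The matrices $R$, $S$ and $\dot S$ are required to be continuous and bounded on $\mathbb R$. The matrix $N$ is continuous outside a discrete set of singular instants. A *solution* is a continuous function that satisfies the differential equation outside this set.

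**Definition 2** (uniform strong detectability). System (7) is an *observer with constants $M,\mu$*, if the following holds for every trajectory on $\mathbb R$. Each initial value at a nonsingular instant $t_0$ gives a solution on $[t_0,\infty)$, and the error $e=x-\hat x$ of every solution satisfies

$$\|e(t)\|\le Me^{-\mu(t-s)}\|e(s)\|,\qquad s\le t. \tag{8}$$

System (1) is *uniformly strongly detectable* if it has such an observer.

**Lemma 4.** *System (7) is an observer if and only if*

- *(r1) $\dot e=Ne$ has a solution on $[t_0,\infty)$ for every nonsingular $t_0$ and every initial value, and all solutions satisfy (8);*
- *(r2) $z=x-SY_l$ solves (7) for every trajectory.*

*In this case there is a constant $c$ such that all trajectories satisfy*

$$\|x(t)\|\le Me^{-\mu(t-s)}\|x(s)\|+c\max_{[s,t]}\|Y_l\|,\qquad s\le t. \tag{9}$$

*Proof.* The trajectory $(x,w)=0$ gives (r1). Starting with zero error gives (r2). Trajectories on subintervals are covered, because $w$ can be extended smoothly from any compact interval. Conversely, (r2) implies $\dot e=Ne$.

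Let $\Phi(t,s)$ be the solution operator in (r1), where $s$ is nonsingular. By dominated convergence, $\Phi(t,s)z(s)+\int_s^t\Phi(t,\tau)R(\tau)Y_l(\tau)\,d\tau$ is a continuous solution of (7). It is the only one by (8). This gives (9) for nonsingular $s$, and continuity gives it for all $s$. ∎

**Theorem 1.** *Let (A1)–(A3) hold, and let $M\ge1$ and $\mu>0$. The following are equivalent.*

*(i) System (1) has an observer with constants $M,\mu$.*

*(ii) The zero dynamics are forward complete and UES with constants $M,\mu$, and every limit system is impulse free.*

*(iii) The zero dynamics are forward complete and UES with constants $M,\mu$, and there are $k\ge n$ and a continuously differentiable matrix $G$, with $G$ and $\dot G$ bounded, such that*

$$J_n(t)\,G(t)\,J_k(t)=[\,J_n(t)\ \ 0\,]. \tag{10}$$

*For $p=q$, condition (10) can be replaced by*

$$J_n(t)J_n^{\mathsf T}(t)\succeq\gamma I\quad\text{for some }\gamma>0\text{ and all }t. \tag{11}$$

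*One may then take $k=n$ and $G=J_n^\dagger$, and $n+1$ output derivatives suffice.*

**Remark.** Stability and forward completeness are required of the given system only. Assumption (A3) is used only in the step from (ii) to (iii).

### 4.1. Item (i) implies item (ii)

By (9), the zero dynamics are UES. By (r2), their states solve $\dot e=Ne$, so by (r1) they have a limit at every finite right end point. Lemma 3 continues them through each point of $\mathbb T$. Since $\mathbb T$ is discrete, they are forward complete.

Inequality (9) passes to every limit system. Indeed, for fixed $x(s)$ and $w$, the states of the shifted systems converge on $[s,t]$ with all derivatives.

Suppose that a limit system has a solution (5), where $x_0$ and $w_0$ may be taken as polynomials in $1/t$ without constant term. By (T1), it has a zero trajectory $(x_-,w_-)$ on $(-\varepsilon,0]$ with the same Taylor series as $(x_+,w_+)$. For $t<0$, set

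$$(x,w)=(x_-,w_-)\log|t|+(x_0,w_0).$$

By (6), both $b=\dot x-Ax-Dw$ and $Cx$ extend smoothly to $t=0$. Subtracting a smooth solution of $\dot x_b=Ax_b+b$ gives a trajectory with bounded $Y_l$. By (9), $x$ is bounded as $t\uparrow0$.

Hence $x_0=0$ and $x_+(0)=x_-(0)=0$, and (9) gives $x_+=0$. The state part of (5) thus vanishes, and its input part vanishes by (A2). ∎

### 4.2. Item (ii) implies item (iii)

The first step concerns one system at one instant.

**Lemma 5** (no torsion). *If the system is impulse free, its zero module over $\mathbb R[[t]]$ is torsion free.*

*Proof.* First, every formal trajectory $u=\sum_{j=0}^mu_j\log^jt$ with Laurent coefficients and power series output is a power series. For $m=0$ this holds because $\Delta u_0$ is an impulsive solution with zero output.

Suppose $m\ge1$ and $u_m\ne0$. Differentiation with respect to $\log t$ shows that $u_m$ is a formal trajectory with zero output, and that $m\,u_m\log t+u_{m-1}$ is one with power series output. By the case $m=0$, $u_m$ is a power series. By (T1), $m\,u_m$ is the Taylor series of a zero trajectory $(x_+,w_+)$. Condition (6) then holds with $(x_0,w_0)=u_{m-1}$, which contradicts impulse freeness.

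Now let $a\in\mathcal X$ satisfy $ta\in\mathcal Y$ and $a\notin\mathcal Y$. Since $\mathcal X$ is free, $ta\notin t\mathcal Y$. Choose a real linear functional $\lambda$ on $\mathcal Y$ that vanishes on $t\mathcal Y$ and has $\lambda(ta)=1$. By the product rule,

$$\sigma(v)=\sum_{j\ge0}\lambda(\partial^jv)\,\frac{t^j}{j!}$$

defines an $\mathbb R[[t]]$-linear map $\mathcal Y\to\mathbb R[[t]]$ that commutes with $\partial$.

Extend scalars to $\mathbb R((t))$. By Lemma 1(c), $\mathcal Y$ then has a complement in $\mathcal X$ with a finite basis $\eta$. Write $\partial\eta=F_1\eta+v$, where $v$ has entries in $\mathcal Y$. By (T2), $\dot\zeta=F_1\zeta+\sigma(v)$ has a solution in $\mathbb R((t))[\log t]$. Setting $\sigma(\eta)=\zeta$ extends $\sigma$ to $\mathcal X$, and the extension commutes with $\partial$.

Thus $(\sigma(x),\sigma(w))$ is a formal trajectory with power series output, and it is a power series by the first part. So $\sigma(a)$ is a power series, and $\sigma(ta)$ has constant term zero. This contradicts $\lambda(ta)=1$. ∎

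**Case (A3a).** Consider a limit system and a constant row $b$ with $bJ_n(0)=0$. Then $bY_n\in t\mathcal X\cap\mathcal Y$, and this intersection equals $t\mathcal Y$ by Lemma 5. The components of $y,\dot y,\dots$ are linearly independent by Lemma 1(c), so $b=0$.

Hence $J_n(0)$ has full row rank for every limit system. Compactness of the set of limit systems gives (11). The matrix $G=J_n^{\mathsf T}(J_nJ_n^{\mathsf T})^{-1}$ then satisfies (10), and it is bounded together with its derivative.

**Case (A3b).** Append a harmonic oscillator to $\theta$, so that $f$ has no zero on the compact invariant set $\Theta=\overline{\theta(\mathbb R)}$. The limit systems are the systems along the orbits in $\Theta$.

Fix a compact semianalytic neighborhood of $\Theta$ in the domain of $f$. The germs of analytic functions along it form a Noetherian ring by Frisch's theorem [16]. Let $\mathcal R$ consist of the restrictions to $\Theta$ of quotients of such germs whose denominators have no zero on $\Theta$. This ring is Noetherian, and differentiation along $f$ is a derivation $\partial$ on it. Each maximal ideal consists of the functions vanishing at one point, because an ideal without common zeros contains a positive sum of squares.

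**Lemma 6** (flatness). *If (A3b) holds and every limit system is impulse free, then $\mathcal M$ is a flat $\mathcal R$-module.*

*Proof.* The commutative algebra used here can be found in [17]. It suffices to prove flatness after completion at each point $\theta_0\in\Theta$.

*Step 1: local coordinates.* Choose coordinates $(s,t)$ centered at $\theta_0$ in which $\partial=\partial/\partial t$. The completion of $\mathcal R$ is $\mathbb R[[s,t]]$ modulo a $\partial$-invariant ideal. This ideal is closed, so with a series $a$ it contains $a(s,0)=\sum_j(-t)^j\partial^ja/j!$. It therefore contains all Taylor coefficients of $a$ with respect to $t$. The completion thus has the form

$$\mathcal O=\mathcal S[[t]],$$

where $\mathcal S$ is a quotient of $\mathbb R[[s]]$ with maximal ideal $\mathfrak m$, and $\partial\mathcal S=0$.

For the rest of the proof, $\mathcal M$ denotes the zero module over $\mathcal O$. It is finitely generated over the left Noetherian ring $\mathcal D=\mathcal O[\partial]$. The quotient $\mathcal M/\mathfrak m\mathcal M$ is the zero module over $\mathbb R[[t]]$ of the limit system through $\theta_0$, and it is torsion free by Lemma 5.

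Let $\Sigma=\mathcal O\setminus\mathfrak m\mathcal O$. By (A3b), each $J_k$ has a minor in $\Sigma$ such that all larger minors vanish. After inverting $\Sigma$, the quotient by the row space of $J_k$ is therefore free. The direct limit of these quotients is $\mathcal M_\Sigma=\Sigma^{-1}\mathcal M$. Hence $\mathcal M_\Sigma$ is flat over $\mathcal O$, and also over $\mathcal S$.

*Step 2: for every finitely generated $\mathcal S$-module $\mathcal E$, the map*

$$\mathcal E\otimes_{\mathcal S}\mathcal M\longrightarrow\mathcal E\otimes_{\mathcal S}\mathcal M_\Sigma \tag{12}$$

*is injective.* For $\mathcal E=\mathcal S/\mathfrak m$, this is the torsion freeness just noted. For modules of finite length, it follows by induction on the length, because $\mathcal M_\Sigma$ is flat.

In general, put $\mathcal N=\mathcal E\otimes_{\mathcal S}\mathcal M$. The result for $\mathcal E/\mathfrak m^j\mathcal E$ shows that the kernel of (12) lies in $\mathfrak m^j\mathcal N$ for every $j$. Suppose that the kernel is nonzero. It then contains an element $v$ whose annihilator in $\mathcal O$ is a prime ideal $\mathfrak p$, and $\mathfrak p$ meets $\Sigma$.

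The ideal $\mathfrak m\mathcal D$ is generated by finitely many central elements. Its Rees ring is therefore left Noetherian, and the Artin–Rees lemma gives $\mathcal Dv\cap\mathfrak m^j\mathcal N\subset\mathfrak m\mathcal Dv$ for large $j$. Thus $v\in\mathfrak m\mathcal Dv$. This yields a relation

$$\sum_{i=0}^m\partial^i(b_iv)=0,\qquad b_i\in\mathcal O,$$

in which $b_0$ is a unit. After dropping vanishing terms, $b_m\notin\mathfrak p$.

Every element of $\Sigma$ has a derivative of some order that is a unit. So there is $\psi\in\mathfrak p$ with $\dot\psi\notin\mathfrak p$. Multiply the relation by $\psi^m$ and use the operator identity

$$\psi^m\partial^i=\sum_{j=0}^i(-1)^j\binom ij\,\partial^{i-j}\,(\psi^m)^{(j)}.$$

The factor $(\psi^m)^{(j)}$ is divisible by $\psi$ for $j<m$, and it equals $m!\,\dot\psi^m$ modulo $\psi$ for $j=m$. Hence $\dot\psi^mb_mv=0$. This is impossible, since $\mathfrak p$ is prime.

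By (12), tensoring with $\mathcal M$ preserves injections between finitely generated $\mathcal S$-modules. So $\mathcal M$ is flat over $\mathcal S$.

*Step 3: flatness over $\mathcal O$.* Every finitely generated module has a finite filtration with quotients $\mathcal O/\mathfrak p$, where $\mathfrak p$ is prime. It thus suffices to show $\operatorname{Tor}^{\mathcal O}_i(\mathcal O/\mathfrak p,\mathcal M)=0$ for all primes and all $i\ge1$.

Let $\mathfrak p$ be maximal among the primes for which this fails. For $a\notin\mathfrak p$, the module $\mathcal O/(\mathfrak p+a\mathcal O)$ is filtered by quotients belonging to larger primes. Hence $a$ acts injectively on $\operatorname{Tor}^{\mathcal O}_i(\mathcal O/\mathfrak p,\mathcal M)$. This group therefore embeds in $\operatorname{Tor}^{\mathcal O}_i(\kappa,\mathcal M)$, where $\kappa$ is the fraction field of $\mathcal O/\mathfrak p$. If $\mathfrak p\cap\Sigma=\emptyset$, the latter group vanishes by Step 1.

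Otherwise, take $g\in\mathfrak p\cap\Sigma$, and put $\mathfrak q=\mathfrak p\cap\mathcal S$ and $\mathcal B=(\mathcal O/\mathfrak q\mathcal O)_{\mathfrak p}$. By Weierstrass preparation and division by $g$, the ideal $\mathfrak p$ is generated by polynomials in $t$. The Noetherian local domain $\mathcal B$ is an algebra over the principal ideal domain $\operatorname{Frac}(\mathcal S/\mathfrak q)[t]$, so its maximal ideal is principal. Thus $\mathcal B$ is a discrete valuation ring, in which $g$ is a nonzero nonunit.

By Step 2 with $\mathcal E=\mathcal S/\mathfrak q$, multiplication by $g$ is injective on $\mathcal B\otimes_{\mathcal O}\mathcal M$. This module is therefore torsion free, and hence flat over $\mathcal B$. Since $\mathcal M$ and $\mathcal O$ are flat over $\mathcal S$, a free resolution of $\mathcal M$ stays exact modulo $\mathfrak q$. Consequently,

$$\operatorname{Tor}^{\mathcal O}_i(\kappa,\mathcal M)=\operatorname{Tor}^{\mathcal B}_i(\kappa,\mathcal B\otimes_{\mathcal O}\mathcal M)=0,$$

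which contradicts the choice of $\mathfrak p$. ∎

Return to the ring $\mathcal R$. The relation $J_n\xi_n=0$ holds in $\mathcal M$. By the equational criterion for flatness [17, Thm. 7.6], there are a matrix $P$ over $\mathcal R$ and a vector $v$ with entries in $\mathcal X$ such that $J_nP=0$ and $\xi_n=Pv$ modulo $\mathcal Y$. Hence

$$\xi_n=Pv+GY_k$$

for some $k\ge n$ and some matrix $G$ over $\mathcal R$. Multiplication by $J_n$ gives (10). Both $G$ and $\partial G$ are continuous on the compact set $\Theta$, so they are bounded. ∎

### 4.3. Item (iii) implies item (i)

Lemma 1 applies because the zero dynamics are UES. Let $G_x$ and $G_w$ be the block rows of $G$ that belong to $x$ and $w$. Take $l=k+1$ and define $N$, $S$ and $R$ by

$$\begin{aligned}
N&=F-(\dot\Pi+\mu I)(I-\Pi),\\
SY_l&=G_xY_k,\\
RY_l&=(AG_x+DG_w-\dot G_x)Y_k-G_x\dot Y_k .
\end{aligned} \tag{13}$$

The matrices $R$, $S$ and $\dot S$ are continuous and bounded.

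By (10), the vector $\xi_n-GY_k$ lies in $\ker J_n$. Its first two blocks are $z=x-G_xY_k$ and $\tilde w=w-G_wY_k$. For $t\notin\mathbb T$, Lemma 1(a) gives $z=\Pi z$ and $Az+D\tilde w=Fz=Nz$. Therefore $\dot z=Nz+RY_l$, which is (r2).

Differentiating $x=\Pi x$ along zero trajectories gives $(I-\Pi)F=\dot\Pi\Pi$. Together with $\Pi\dot\Pi=\dot\Pi(I-\Pi)$, this yields $\dot\Pi=N\Pi-\Pi N$. Every solution of $\dot e=Ne$ thus splits into the solutions $e_1=\Pi e$ and $e_2=(I-\Pi)e$.

The second one satisfies the regular equation $\dot e_2=-(\dot\Pi+\mu I)e_2$, which preserves $\ker\Pi$. Since $\dot\Pi e_2\in\operatorname{im}\Pi$, its norm decays exactly at rate $\mu$.

Between points of $\mathbb T$, $e_1$ is the state of a zero trajectory. Forward completeness provides a smooth continuation for all later times. There is no other continuous continuation. Indeed, if the difference $d$ of two of them vanishes at $\tau\in\mathbb T$, then

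$$\|d(t)\|\le M\lim_{s\downarrow\tau}\|d(s)\|=0$$

up to the next point of $\mathbb T$. Thus $e_1$ satisfies (8) for $s\notin\mathbb T$, and by continuity for all $s$. Since $e_1$ and $e_2$ are orthogonal, (r1) holds with the constants $M,\mu$. This completes the proof of Theorem 1. ∎

### 4.4. Observer design

The recursion (2) and formula (3) provide $\Pi$ and $F$. The matrix $G$ is $J_n^\dagger$ for square systems, and otherwise a solution of the linear equation (10). The observer is then given by (7) and (13), and it is started at any instant outside $\mathbb T$.

If $Y_l$ is measured or estimated with an error of norm at most $\epsilon$, the resulting change of $\hat x$ is at most

$$\big(\sup\|S\|+M\mu^{-1}\sup\|R\|\big)\,\epsilon .$$

This bound also holds at the singular instants.

### 4.5. Discussion and Extensions

For a time invariant system, $F$ is constant and (10) holds with $G=J_n^\dagger$. Theorem 1 then reduces to strong detectability in the sense of [1].

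Inequality (9) is a time varying form of the detectability estimate with output derivatives in [18]. Apart from forward completeness, Section 4.1 uses only this inequality. For forward complete zero dynamics, (9) is therefore equivalent to the three items of Theorem 1.

**Corollary 1.** *Under (A1)–(A3), an observer in which $N$ is also bounded exists if and only if item (ii) holds for some $M,\mu$ and all zero trajectories satisfy $\|\dot x\|\le c\|x\|$ with a common constant $c$.*

By (r2), every observer has $N\Pi=F$ outside a discrete set, so $\|N\|\ge\|F\|$. For (13), $\|\dot\Pi(I-\Pi)\|=\|\dot\Pi\Pi\|\le\|F\|$ gives $\|N\|\le2\|F\|+\mu$. This proves the corollary.

**Corollary 2.** *Under (A1)–(A3), a formula $x=S(t)Y_l$ with bounded $S$ holds for all trajectories if and only if all zero trajectories vanish and every limit system is impulse free.*

Such a formula implies (9), so necessity follows from Section 4.1. Conversely, $\Pi=0$ gives $x=G_xY_k$ in Section 4.3.

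Neither analyticity nor the rank condition in (A3b) can be omitted. Both counterexamples use the double integrator

$$\dot x_1=x_2,\qquad \dot x_2=w. \tag{14}$$

The following observation will be used. If a nonzero combination of $\delta,\dots,\delta^{(j)}$ of order $j$ solves $x_1+a\dot x_1=0$, then comparing the two highest coefficients gives

$$a(0)=0,\qquad \dot a(0)=1/(j+1). \tag{15}$$

First, take the smooth periodic outputs $y_1=x_1-x_2\sin^2t$ and $y_2=e^{-1/\sin^2t}x_1$. The zero dynamics are trivial, and all limit systems are impulse free by (15). However, $x_1=e^{-\cot t}$ is unbounded as $t\uparrow0$, while all output derivatives stay bounded. So (9) fails.

Second, take $y_1=x_1-x_2/(1+t^2)$ and $y_2=x_1/\cosh t$. The bounded functions $1/(1+t^2)$, $t/(1+t^2)$, $1/\cosh t$ and $\tanh t$ solve a polynomial differential equation, so only the rank condition in (A3b) is violated. The limit systems are the shifts, for which $C$ is invertible, and the system with $y=(x_1,0)$. Thus item (ii) holds. However, $x_1=\exp(t+t^3/3)$ gives $\max_{[0,t]}\|Y_l\|=o(x_1(t))$ for every $l$, and (9) fails again.

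## 5. Examples

**One output.** Consider (14) with $y=x_1+a(t)x_2$, where $a\not\equiv0$ satisfies (A1). For instance, $a$ may be an analytic function of a trajectory on the attractor of the Lorenz'96 model used in [2]. Here $CD=a$. The system is uniformly strongly detectable if and only if $a(t)\ge0$ for all $t$.

The zero dynamics are $x_1=-ax_2$ and $a\dot x_2=-(1+\dot a)x_2$. On a maximal interval with $a<0$, the solution $x_1=\exp\int|a|^{-1}dt$ is unbounded in forward time. This proves necessity.

If $a\ge0$, Taylor's formula and the boundedness of $\ddot a$ give $\dot a^2\le ca$ for some $c>0$. The variable $v=(1+ca)x_2$ satisfies

$$\dot v=-\frac1a\Big(1+\frac{\dot a}{1+ca}\Big)v,\qquad \frac{|\dot a|}{1+ca}\le\frac12,$$

and $|v|$ is comparable to $\|x\|$. Every zero of $a$ is at least double. Solutions therefore reach it with all derivatives equal to zero, and their only bounded continuation is zero. Hence the zero dynamics are forward complete and UES.

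The matrix $J_2$ has the maximal minors $a^2$ and $(1+\dot a)(1+2\dot a)-a\ddot a$. The second is close to one whenever $a$ is small, so (11) holds. In this example, substitution also verifies the first order observer

$$\dot z=-\frac{1+\dot a}{a}\,z+\Big(\frac{\dot a^2}{a}+\ddot a\Big)\dot y-(1-\dot a)\ddot y,$$

$$\hat x_2=z+(1-\dot a)\dot y,\qquad \hat x_1=y-a\hat x_2 .$$

All its output gains are bounded, whereas direct elimination of $w$ produces the term $\dot y/a$.

**Two outputs.** Consider (14) with

$$y_1=x_1+x_2\sin t,\qquad y_2=x_1+x_2\sin(\sqrt2\,t).$$

By the first example, neither output alone admits an observer. Moreover, $CD$ vanishes at $t=0$ and returns arbitrarily close to zero.

In a limit system, the two sine functions carry arbitrary phases. Subtracting the outputs shows that zero trajectories vanish and that impulsive solutions are supported at a point. By (15), both sine functions would have to vanish there with equal slopes. This is impossible, since the slopes have moduli $1$ and $\sqrt2$. By Corollary 2, the state is a combination of finitely many output derivatives with bounded coefficients.

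## 6. Discussion and Outlook

Under (A1)–(A3), the existence of an unknown input observer with bounded output gains is decided by the zero-output solutions alone. The smooth ones must be forward complete and uniformly exponentially stable, and no limit system may have an impulsive one. A relative degree is not needed.

For $p>q$, the proof gives no bound on the number of derivatives, and an effective version of Lemma 6 would be useful. It also remains open whether the analytic flow in (A3b) can be dispensed with. Without the rank condition in (A3b), the second counterexample in Section 4.5 shows that a criterion must also account for how fast the outputs degenerate.
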